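# Finding Roots of Block Bordered Nonlinear Systems with Singular Diagonal Blocks: A Dichotomy Between Border Widths One and Two

Claude

*Autonomous unpublished manuscript*

## Abstract

A block bordered system of nonlinear equations consists of $q$ subsystems that interact only through $m$ shared variables and $m$ border equations. If the diagonal blocks of the Jacobian matrix are safely nonsingular, the subsystems can be eliminated in parallel, leaving a problem in $m$ unknowns. This paper investigates the cost of finding a root when the blocks may be singular, for systems that satisfy the Poincaré–Miranda sign conditions on a cube.

For $m=1$ we introduce a bisection algorithm that passes through arbitrary singularities. For $L$-Lipschitz systems with blocks of bounded size, it reaches residual $\epsilon$ with $O(q\log(L/\epsilon))$ border evaluations. For polynomial systems with scalar blocks, it runs in time polynomial in the input length and $\log(1/\epsilon)$. For each fixed $m\ge2$, we show that deterministic methods need exponentially many border evaluations in $q$ once $L/\epsilon\ge3000q$. We also show that the polynomial problem, with the tolerance given in binary, is then PPAD-complete, even if the blocks are scalar and the border is a sum of one term from each block.

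## 1 Introduction

Large systems of nonlinear equations are often assembled from subsystems that are coupled through a few variables. Circuits built from subcircuits and structures built from substructures are standard examples. The Jacobian matrix of such a system is block diagonal apart from a narrow border.

The usual way to exploit this structure is to solve the subsystems independently in inner iterations, and to adjust the shared variables in outer iterations. This idea underlies multilevel Newton methods [20], the implicit methods of Zhang, Byrd and Schnabel [22], and later work on nonlinear elimination and domain decomposition [15, 16]. It relies on nonsingular diagonal blocks. Feng and Schnabel [11] removed that requirement and retained parallelism, with a guarantee that $J(x^k)^TF(x^k)\to0$. Their iterates may therefore approach a critical point of the residual that is not a root. Homotopy methods reach a root under suitable boundary conditions [18], but the curves they follow can be very long.

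This leaves a basic question. Does a narrow border still make it easy to find a root when the diagonal blocks may be singular? We answer it for systems whose root is guaranteed by sign conditions on the faces of a cube. The table summarizes the results for scalar blocks and fixed border width $m$. The models are defined in Section 2.

| Diagonal blocks | Border evaluations, Lipschitz systems | Polynomial systems, $\epsilon$ in binary |
|---|---|---|
| safely nonsingular | independent of $q$ | polynomial time |
| arbitrary, $m=1$ | $\Theta(q\log(L/\epsilon))$ | polynomial time |
| arbitrary, $m\ge2$ | $(L/\epsilon)^{\Omega(q)}$ | PPAD-complete |

The lower bounds in the middle column are for deterministic methods, with $q\ge m$ and $L/\epsilon\ge(2000q)^2$. The first row is standard, and its bounds depend on the conditioning of the blocks. The other two rows are the contribution of this paper. The last entry says that scalar equations $f_i(x_i,y_1,y_2)=0$, coupled by two sums, are as hard to solve to high accuracy as a general Brouwer fixed point problem.

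Our algorithm is related to the mountain climbing theorem [12, 21], by which climbers on different piecewise linear slopes can reach the top while staying at equal heights. With $q$ climbers the schedule can be exponentially long. We show that any prescribed point of such a schedule can nevertheless be computed in polynomial time.

The closest hardness results concern two-dimensional fixed point problems given by circuits [7], games on trees [9], and games of constant rank [17], for which rank one is tractable [1]. In those constructions a computation is carried by gates that are wired to one another. Here no block equation involves the variable of another block. To our knowledge, the complexity of this case has not been determined before.

Section 2 describes the problem and the nonsingular case. Section 3 presents the algorithm for $m=1$. Section 4 proves the two hardness results, and Section 5 discusses their scope.

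## 2 Background on block bordered problems with a guaranteed root

Consider the system $F(z)=0$ given by

$$f_i(x_i,y)=0,\quad i=1,\dots,q,\qquad g(x_1,\dots,x_q,y)=0, \tag{2.1}$$

where $x_i,f_i\in\mathbb R^{n_i}$, $y,g\in\mathbb R^m$, and $z=(x_1,\dots,x_q,y)\in[0,1]^n$. The diagonal blocks are the matrices $\partial f_i/\partial x_i$, where these exist. The border is *additive* if $g=\sum_ig_i(x_i,y)$. We use the maximum norm throughout, and write $\operatorname{med}$ for the median of three numbers.

We assume that $F$ is $L$-Lipschitz and that its scalar components satisfy the Poincaré–Miranda conditions

$$F_j(z)\le0\ \text{ if } z_j=0,\qquad F_j(z)\ge0\ \text{ if } z_j=1. \tag{2.2}$$

An *$\epsilon$-root* is a point with $\|F(z)\|\le\epsilon$. We take $L/\epsilon\ge2$.

Let $\Psi(z)$ be the projection of $z-F(z)$ onto the cube. If the projection changes coordinate $j$, then $z_j$ is within $\|\Psi(z)-z\|$ of the corresponding face. Hence (2.2) gives

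$$\|F(z)\|\le\max(1,L)\,\|\Psi(z)-z\|. \tag{2.3}$$

In particular a root exists by Brouwer's theorem.

Browder's theorem [5] states that the fixed points of a continuous family of self-maps of a cube, indexed by $y\in[0,1]$, contain a connected set that meets both $y=0$ and $y=1$. When $m=1$, the same projection argument shows that the zero set of each $f_i$ contains such a set.

We use two models of computation.

- In the **oracle model**, the functions are accessed by evaluation. An outer iteration is one evaluation of $g$.
- In the **polynomial model**, each $n_i=1$ and all equations are polynomials with rational coefficients. They are given as lists of monomials with exponents in unary, and $\epsilon$ is given in binary. Condition (2.2) is promised.

We write $\mathrm{poly}$ for a polynomial in the input length. In the polynomial model one may take $L=2^{\mathrm{poly}}$.

The following proposition records what elimination achieves for nonsingular blocks.

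**Proposition 2.1** *Fix $m$.*

*(a) Suppose each block has a unique solution $x_i(y)$, which is available to the algorithm and is $\kappa$-Lipschitz, $\kappa\ge1$. Then $O((\kappa L/\epsilon)^m)$ border evaluations suffice to find an $\epsilon$-root, and $O(\log(\kappa L/\epsilon))$ suffice if $m=1$.*

*(b) In the polynomial model, suppose $|f_i|\le1$ and $|\partial f_i/\partial x_i|\ge1/\gamma$ on the cube. Then an $\epsilon$-root can be found in time polynomial in $\gamma$ and the input length.*

**Proof.** The reduced function $g(x(y),y)$ satisfies (2.2). Grid search or bisection gives (a).

For (b), let $d$ bound the degrees. Markov's inequality bounds the derivatives of $f_i$ of order $j$ by $(2d^2)^j$. The implicit function theorem then extends $x_i(y)$ analytically, with modulus at most 2, to a polydisc about each $y$ whose radius is inverse polynomial in $d$ and $\gamma$.

Divide the $y$-cube into subcubes whose side is a small constant multiple of this radius. On each subcube, interpolants of degree $D$ on a uniform grid approximate $x_i$ within $O(2^{-D})$, and their data can be computed by bisection. Substitution gives a polynomial map of polynomial size within $\epsilon/4$ of the reduced function. In some subcube its norm is less than $\epsilon/2$ at some point. Such a point can be found in polynomial time because $m$ is fixed [2]. □

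## 3 A new algorithm for border width one

In this section $m=1$. A block may have many solutions for one value of $y$, so bisection in $y$ is not available. We replace $y$ by a new parameter on which all the variables depend continuously.

### 3.1 The algorithm

The inner iterations compute one curve for each block. A *trail* for block $i$ is a $\Lambda$-Lipschitz curve

$$\gamma_i:[0,\ell_i]\to[0,1]^{n_i}\times[0,1],$$

with $\ell_i$ an integer, along which $\|f_i\|\le\epsilon$. Its $y$ coordinate, called the *height*, must start at 0, end at 1, and be affine between consecutive integers. The points with integer parameter are its *vertices*, and the pieces between them are its *arcs*.

We first remove ties between heights. Give all initial vertices rank 0 and all final vertices rank $M=1+\sum_i(\ell_i-1)$. Give the other vertices the ranks $1,\dots,M-1$ in order of nondecreasing height. Let $\mu:[0,M]\to[0,1]$ be the piecewise linear function that sends ranks to heights.

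Consider the arc $[j,j+1]$ of a trail, with end ranks $h_0\ne h_1$. To each $h$ between these ranks assign the parameter

$$j+\frac{\mu(h)-\mu(h_0)}{\mu(h_1)-\mu(h_0)}\ \text{ if }\mu(h_0)\ne\mu(h_1),\qquad j+\frac{h-h_0}{h_1-h_0}\ \text{ otherwise}. \tag{3.1}$$

The corresponding point has height $\mu(h)$, and (3.1) is affine in $h$ between integers. Each trail thus becomes a *walk*, meaning a sequence of integers with steps $\pm1$. This walk runs from 0 to $M$ and crosses each unit interval at most $\ell_i$ times.

A *bracket* $B$ from $a$ to $b$, where $a<b$, is a $q$-tuple of walks that start at $a$, end at $b$, and stay in $[a,b]$. A *configuration* is a choice of one position in each walk, all with the same value. Two configurations are *adjacent* if their positions differ by one in every walk. Define

$$\Phi(B)=\sum_{h=a}^{b-1}\ \prod_{i=1}^qN_i(h), \tag{3.2}$$

where $N_i(h)$ counts the steps of walk $i$ between $h$ and $h+1$, in either direction.

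**Lemma 3.1** *For every bracket $B$ there are configurations $Z_0,\dots,Z_{\Phi(B)}$, beginning with the initial positions and ending with the final positions, such that consecutive ones are equal or adjacent. Given $j$, one can compute $Z_j$ in time polynomial in the total length of the walks.*

**Proof.** If all walks are increasing, then $\Phi(B)=b-a$, and we advance them together.

Otherwise, consider all pairs of positions $\alpha<\beta$ within a single walk. Choose a pair, in walk $i^*$ say, for which the value $c$ at $\alpha$ exceeds the value $d$ at $\beta$ by as much as possible. Then $a\le d<c\le b$. Put $\alpha_{i^*}=\alpha$ and $\beta_{i^*}=\beta$. In every other walk, let $\alpha_i$ be the first visit to $c$ and $\beta_i$ the last visit to $d$.

Each walk stays in $[a,c]$ up to $\alpha_i$, and in $[d,b]$ from $\beta_i$ onward. For $i\ne i^*$ this follows from the definition of the two positions. For $i^*$ it follows from the maximality of $c-d$.

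Each walk also stays in $[d,c]$ between $\alpha_i$ and $\beta_i$. If $\beta_i<\alpha_i$, this follows from the two facts just proved. If $\alpha_i<\beta_i$, leaving $[d,c]$ would produce a descent larger than $c-d$.

We obtain three brackets. The initial parts form $B_1$, from $a$ to $c$. The parts read from $\beta_i$ to $\alpha_i$ form $B_2$, from $d$ to $c$. The final parts form $B_3$, from $d$ to $b$. The three parts of walk $i^*$ are nonempty and partition its steps, and each part of any other walk is contained in that walk. Hence each $B_t$ has smaller total length than $B$, and

$$\Phi(B_1)+\Phi(B_2)+\Phi(B_3)\le\Phi(B).$$

Concatenate the sequence for $B_1$, the reversed sequence for $B_2$, and the sequence for $B_3$, identifying common endpoints. Pad the result by repeating its last configuration. To find $Z_j$, compute the three numbers $\Phi(B_t)$ from (3.2) and recurse into the part containing $j$, if there is one. There is at most one recursive call at each level, and the depth is at most the total length. □

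Apply the lemma to the walks of the trails, for which

$$\Phi\le M\prod_i\ell_i. \tag{3.3}$$

For $t\in[j,j+1]$, interpolate linearly between the trail parameters of $Z_j$ and $Z_{j+1}$. By (3.1), the resulting $q$ points have the same height, so they define a point $\Gamma(t)\in[0,1]^n$. The curve $\Gamma$ is $\Lambda$-Lipschitz, runs from $y=0$ to $y=1$, and satisfies every block equation within $\epsilon$.

**Algorithm A: Bisection Through Singular Blocks**

```
INNER ITERATIONS
  For i = 1,...,q do in parallel
      Compute a trail for block i and report its vertex heights.
  Form the walks and compute Φ.  Set lo = 0, hi = Φ.

OUTER ITERATIONS
  While hi − lo > ε/(ΛL)
      t = (lo + hi)/2;
      Compute the trail parameters of Γ(t) by Lemma 3.1;
      Evaluate the q trails in parallel to obtain Γ(t);
      If g(Γ(t)) ≤ 0 then lo = t else hi = t.
  Return Γ(lo).
```

Only the heights are needed to coordinate the blocks, and they are communicated once.

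### 3.2 Cost of the algorithm

It remains to construct the trails in each model.

**Lemma 3.2** *In the oracle model with bounded $n_i$, a trail with $\Lambda=1$ and $\ell_i\le(n_i+1)!\,\lceil L/\epsilon\rceil^{n_i+1}$ can be computed with $(L/\epsilon)^{O(1)}$ evaluations and arithmetic operations.*

**Proof.** Interpolate $f_i$ linearly on the standard triangulation of the grid of mesh $1/\lceil L/\epsilon\rceil$. The interpolant is within $\epsilon$ of $f_i$ and satisfies (2.2). Its zero set meets each simplex in a convex polytope. By Browder's theorem, a chain of successively intersecting polytopes joins $y=0$ to $y=1$. Find a shortest chain, and pass through each of its polytopes by one line segment. □

**Lemma 3.3** *In the polynomial model, one can compute in polynomial time a trail with $\ell_i\le\mathrm{poly}$, $\Lambda\le2^{\mathrm{poly}}$, rational vertex heights, and $|f_i|\le5\epsilon/8$. It can be evaluated to $p$ bits in time polynomial in $p$ and the input length.*

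**Proof.** Let $f=f_i+(\epsilon/4)(2x_i-1)$, which has no zeros on the sides $x_i=0$ and $x_i=1$. Let $L'$ be a Lipschitz bound for $f$, and put $\eta=\epsilon/(8L')$. Let $\hat f$ be the square-free part of $f$. The resultant $D(y)$ of $\hat f$ and $\partial\hat f/\partial x_i$ with respect to $x_i$ is a nonzero polynomial.

Approximate the complex roots of $D$. Divide $[0,1]$ at polynomially many rational heights into *short* intervals, of length at most $\eta$, and *long* intervals, at distance at least $\eta/4$ from every root. These operations, and the univariate root computations below, take polynomial time [2]. Call the finitely many zeros of $f$ on the dividing lines, including $y=0$ and $y=1$, *nodes*.

On a long interval, $|D|\ge2^{-\mathrm{poly}}$. The resultant is a combination of $\hat f$ and $\partial\hat f/\partial x_i$ with polynomial cofactors of polynomial size. Hence $|\partial\hat f/\partial x_i|\ge2^{-\mathrm{poly}}$ at the zeros over this interval. These zeros therefore form at most $\deg f$ disjoint graphs over the whole interval, each $2^{\mathrm{poly}}$-Lipschitz and computable by univariate root finding. Take these graphs as arcs.

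In the strip over a short interval, consider the segment between each pair of nodes. Compute the maximum of $|f|$ on it within $\epsilon/8$, and keep it as an arc if the result is at most $\epsilon/4$. On every arc kept, $|f_i|\le5\epsilon/8$.

Suppose two nodes lie in the same component of the zero set within this strip. Every abscissa between them is then the abscissa of a zero in the strip. Thus $|f|\le L'\eta=\epsilon/8$ on their segment, which is kept. Browder's theorem now implies that the graph of nodes and arcs contains a path from $y=0$ to $y=1$. A shortest path gives the trail. □

**Theorem 3.4** *Let $m=1$ and let $F$ satisfy (2.2), with no nonsingularity assumption.*

*(a) In the oracle model with blocks of bounded size, Algorithm A finds an $\epsilon$-root in $O(q\log(L/\epsilon))$ outer iterations. Its total number of evaluations and arithmetic operations is polynomial in $q$ and $L/\epsilon$.*

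*(b) In the polynomial model, an $\epsilon$-root can be found in polynomial time.*

**Proof.** The inequalities $g(\Gamma(lo))\le0\le g(\Gamma(hi))$ hold initially by (2.2), and each iteration preserves them. Since $g\circ\Gamma$ is $\Lambda L$-Lipschitz, the output is an $\epsilon$-root. The number of outer iterations is $\lceil\log_2(\Phi\Lambda L/\epsilon)\rceil$. Part (a) follows from (3.3) and Lemmas 3.1 and 3.2.

For (b), use Lemma 3.3, evaluate $g\circ\Gamma$ within $\epsilon/4$, and continue until a computed value has modulus at most $\epsilon/2$. Until then all computed signs are correct, so this adds only a constant number of iterations. Finally, round the point to sufficient accuracy. □

## 4 Lower bounds and hardness for wider borders

Section 4.1 bounds the number of outer iterations from below by placing a known hard function on the solution set of the blocks. Section 4.2 treats the more difficult case in which all equations are explicit and the border is additive.

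### 4.1 The number of outer iterations

We use the following result of Chen and Deng [6], which sharpens that of Hirsch, Papadimitriou and Vavasis [13]. For fixed $m\ge2$ and a suitable fixed Lipschitz bound, a deterministic algorithm needs $\Omega(\eta^{1-m})$ evaluations to find a point that a self-map of $[0,1]^m$ moves by at most $\eta$.

**Lemma 4.1** *Let $R\ge8$. Suppose a deterministic algorithm finds a point with $\|\phi\|\le1$ for every 1-Lipschitz $\phi:[0,R]^m\to\mathbb R^m$ satisfying the sign conditions. In the worst case it uses at least $c_mR^{m-1}$ evaluations if $m\ge2$, where $c_m>0$, and at least $\log_2R-3$ if $m=1$.*

**Proof.** For $m\ge2$, rescale the difference between the identity and the self-map in the result just quoted. For $m=1$, take the functions $\operatorname{med}(-2,t-4j-2,2)$ for $0\le j<\lfloor R/4\rfloor$. Their solution sets are disjoint. When $N$ candidates remain, any query has an answer that retains at least $(N-1)/2$ of them. □

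Normalize $L=1$, and assume $q\ge m$ and $\epsilon\le1/(3000q)$. Let $K$ be the largest odd integer not exceeding $1/(1000q\epsilon)$. Put $\nu=\lfloor q/m\rfloor$ and $\omega=1/(16\nu)$. Then

$$K\ge\max\{3,\,1/(2000q\epsilon)\},\qquad 60K\epsilon<\omega.$$

For $1\le i\le\nu$, let $\zeta_i$ be piecewise linear with $\zeta_i(0)=0$ and $\zeta_i(1)=1$. At the breakpoints $j/K$, $0<j<K$, it takes the value $1-4i\omega$ for odd $j$ and $4i\omega$ for even $j$. Call these two values its *turning heights*. All slopes have modulus between $K/2$ and $K$.

Attach to each $y_j$ its own group of $\nu$ scalar equations

$$\frac{\zeta_i(x_i)-y_j}{2K}=0,\qquad i=1,\dots,\nu. \tag{4.1}$$

Any remaining blocks have the equation $x_i=0$. These blocks are 1-Lipschitz and satisfy (2.2).

The solutions of one group form a simple polygonal path with $K^\nu$ edges, and $y_j$ changes by at least $1/2$ along each edge. Indeed, the turning heights of block $i+1$ lie strictly inside the height range of every edge formed by the first $i$ blocks. Adding that block replaces each edge by a zigzag of $K$ edges.

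Parametrize this path by the accumulated variation $\sigma_j\in[0,V]$ of $y_j$, where $V\ge K^\nu/2$. Let $\mathcal M$ be the solution set of all the blocks, and use the metric

$$d(z,z')=\max\{\|x-x'\|,\ \|y-y'\|/K\}\le\|z-z'\|.$$

**Lemma 4.2** *(a) If $z,z'\in\mathcal M$ and $Kd(z,z')<\omega$, then $\|\sigma(z)-\sigma(z')\|\le Kd(z,z')$.*

*(b) If all block residuals at $z$ are at most $\epsilon$, then $d(z,\mathcal M)\le8\epsilon$.*

**Proof.** Treat each group separately. Choose the block $i$ that has a turning height nearest to $y_j$. The turning heights of all other blocks are at distance at least $2\omega$ from $y_j$.

For (a), move $x_i$ linearly to $x_i'$ and let $y_j=\zeta_i(x_i)$. The variation of $y_j$ is at most $Kd(z,z')<\omega$. Each other block follows along one linear piece, which also contains its coordinate in $z'$. This joins $z$ to $z'$ within the path.

For (b), keep $x_i$ and replace $y_j$ by $\zeta_i(x_i)$, a change of at most $2K\epsilon$. Each other block reaches this height along its current piece by moving at most $4K\epsilon/(K/2)=8\epsilon$. □

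**Theorem 4.3** *Let $q\ge m$ and $L/\epsilon\ge3000q$. Consider a deterministic algorithm that finds an $\epsilon$-root of every $L$-Lipschitz system (2.1) with scalar blocks satisfying (2.2). Even if it knows the blocks completely, its worst-case number of border evaluations is at least*

$$q\log_2\frac{L}{2000q\epsilon}-3\quad\text{if }m=1,\qquad c_m\Big(\frac{L}{2000q\epsilon}\Big)^{(m-1)\lfloor q/m\rfloor}\quad\text{if }m\ge2.$$

**Proof.** Use the blocks above. Write $\Delta(z)=d(z,\mathcal M)$ and $\mathcal N=\{z:\Delta(z)\le10\epsilon\}$. On $\mathcal N$ define

$$\tilde\sigma_j(z)=\min\{\sigma_j(z')+2Kd(z,z'):\ z'\in\mathcal M,\ d(z,z')\le50\epsilon\}.$$

Compare a minimizer $z'$ with a nearest point $z_0\in\mathcal M$. Lemma 4.2(a) gives $\sigma_j(z')\ge\sigma_j(z_0)-K(d(z,z')+\Delta(z))$, and hence $d(z,z')\le3\Delta(z)\le30\epsilon$. Thus $\tilde\sigma$ satisfies a Lipschitz bound of $2K$ for pairs in $\mathcal N$ at distance at most $20\epsilon$.

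Heights below $4\omega$ occur only on the first edge of a path, and heights above $1-4\omega$ only on the last. Hence $\tilde\sigma_j\le30K\epsilon$ when $y_j=0$, and $\tilde\sigma_j\ge V-30K\epsilon$ when $y_j=1$. Put

$$R=\frac{V}{2K\epsilon}-30\ge\max(8,K^\nu),\qquad \psi_j=\operatorname{med}\Big(0,\ \frac{\tilde\sigma_j}{2K\epsilon}-15,\ R\Big).$$

Given $\phi$ as in Lemma 4.1, define $g=0$ outside $\mathcal N$, and on $\mathcal N$ define

$$g_j=\operatorname{med}\big(\Delta-10\epsilon,\ \epsilon\,\phi_j(\psi),\ 10\epsilon-\Delta\big).$$

This border satisfies (2.2). It is 1-Lipschitz in $d$ for pairs in $\mathcal N$ within distance $20\epsilon$, by the bound on $\tilde\sigma$. For all other pairs the same Lipschitz bound follows from $|g_j|\le\max(0,10\epsilon-\Delta)$.

Since $\psi$ does not depend on $\phi$, an evaluation of $g$ requires at most one evaluation of $\phi$. At an $\epsilon$-root, Lemma 4.2(b) gives $10\epsilon-\Delta\ge2\epsilon$, so $\|\phi(\psi)\|\le1$. Lemma 4.1 completes the proof. □

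### 4.2 Polynomial systems with an additive border

The class PPAD [19] can be defined by the following problem, called End-of-Line [8]. Given circuits $S,P:\{0,1\}^N\to\{0,1\}^N$ with $P(0)=0\ne S(0)$, find $v$ such that

$$P(S(v))\ne v,\qquad\text{or}\qquad v\ne0\ \text{ and }\ S(P(v))\ne v. \tag{4.2}$$

A problem is PPAD-complete if it is equivalent to End-of-Line under polynomial-time reductions.

The reduction has three stages. Lemma 4.4 converts the circuits into a cyclic program whose correct states are recognized by one additive integer function. We then assign one scalar block to each memory cell, and use the two shared variables as a clock and a steering coordinate. Finally we approximate by polynomials, and show in Lemmas 4.5 and 4.6 that the system satisfies (2.2) and has no unwanted roots. We borrow reversible erasure from Bennett [3], the packing of many equations into one number from knapsack reductions [14], and the representation of a line by a tube with oppositely signed sides from [13].

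A *program* has cells $1,\dots,q$ and times $k\in\mathbb Z/T$, with $T\ge2$. At time $k$, cell $i$ has an alphabet $A_{k,i}\subseteq\{0,1,2\}$, and the set of states is $U_k=\prod_iA_{k,i}$.

Step $k$ has a *control* cell $c_k$ and strictly increasing partial maps $\pi_{k,a,i}$ from $A_{k,i}$ to $A_{k+1,i}$, for $a=0,1,2$. For $i=c_k$ these maps are inclusions. The successor of $u\in U_k$ has entries $\pi_{k,a,i}(u_i)$ with $a=u_{c_k}$, provided all of them are defined.

The program also has integer functions $e_{k,i}$ on $\{0,1,2\}$. Put $E_k(u)=\sum_ie_{k,i}(u_i)$, and call $u\in U_k$ *valid* if $E_k(u)=0$.

**Lemma 4.4** *From $S$ and $P$ one can construct in polynomial time a program with $|e_{k,i}|\le5\cdot3^q$, and a state $u^*\in U_1$, with the following properties.*

*(a) If $u'$ is the successor of $u\in U_k$, then $E_{k+1}(u')=E_k(u)$.*

*(b) Step 0 only enlarges the alphabet of its control from $\{1\}$ to $\{0,1\}$, and $e_{0,i}=e_{1,i}$. The state $u^*$ is the only valid state of $U_1$ in which this cell is 0.*

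*(c) A solution of (4.2) can be read from any valid state with no successor, and from any valid state with no predecessor other than $u^*\in U_1$.*

**Proof.** Take one NAND circuit that computes $S(v)$, $P(v)$, and the OR of the bits of $v$. A *register* has $N$ input cells and one flag cell, with alphabet $\{0,1\}$, and one cell per gate, with alphabet $\{0,1,2\}$. For a gate cell let $\operatorname{bit}_i(u)$ be 1 if $u<2$ and 0 otherwise. For the other cells let $\operatorname{bit}_i(u)=\min(u,1)$.

At any time, each cell $j$ is either *free* or carries an equation

$$u_j=\sum_{i\in I_j}\operatorname{bit}_i(u_i),$$

where $I_j$ is a list of at most two other cells. Let $E_k$ be the sum, over the equations in force, of $3^j$ times the left side minus the right side. This function is additive and obeys the stated bound. Each difference lies in $[-2,2]$, so $E_k=0$ exactly when all the equations hold.

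We use the following steps and their inverses, always with control $i$.

- *Add $i$ to $j$.* Here $j$ carries an equation and occurs in no list. Increase $u_j$ by $\operatorname{bit}_i(u_i)$, provided the result is in its alphabet, and append $i$ to $I_j$. The inverse is called subtraction.
- *Bind $j$ to $i$.* Here $j$ is free. The step is defined only if $u_j=\operatorname{bit}_i(u_i)$. It changes no value and imposes this equation. The inverse is called release.

These steps have the required form and preserve $E$.

A register is *empty* if all its cells carry the equation $u_j=0$. It is *full* if its inputs are free, each gate lists its two arguments, and the flag lists the OR output. For $(\varphi,\psi)=(\mathrm{id},\mathrm{id})$ or $(S,P)$, a *move* from a full register holding $v$ to an empty one has four parts.

1. By additions in circuit order, write $v'=\varphi(v)$ into the second register and compute its other cells.
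2. Bind the inputs of the first register to the cells holding $\psi(v')$.
3. Release the inputs of the second register.
4. Empty the first register by subtractions in reverse circuit order.

Valid states are parametrized by $v$ in part 1 and by $v'$ in part 4, and these steps are bijections on valid states. A binding can leave a valid state without a successor only if $\psi(\varphi(v))\ne v$, and every valid state after it has a predecessor. Symmetrically, a release can leave a valid state without a predecessor only if $\varphi(\psi(v'))\ne v'$, and every valid state before it has a successor.

The program has two registers. At time 0 the first is full, its flag has alphabet $\{1\}$, and the second is empty. Step 0, controlled by this flag, enlarges its alphabet. We then move to the second register with $(\mathrm{id},\mathrm{id})$, and move back with $(S,P)$. After part 1 of the second move we insert a step, controlled by any other cell, that restricts the flag of the first register to $\{1\}$. The program then ends with the alphabets and equations of time 0.

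Property (b) holds with $u^*$ the state for $v=0$. The first move is a bijection on valid states. The inserted step stops a valid state only if $S(v)=0$, in which case $v\ne0=P(S(v))$. After that step, valid states have $v'\ne0$. Hence every remaining failure gives a solution of (4.2). □

**The blocks.** For now let $x_i\in[-1,3]$, and let $y=(\tau,r)$ range over the cylinder $(\mathbb R/5T\mathbb Z)\times[-1,3]$. Write $\tau=5k+s$ with $0\le s\le5$. For $a=0,1,2$, *lane $a$* of step $k$ is the rectangle $1\le s\le4$, $|r-a|\le1/4$. The *track* consists of all lanes and all points with $s\le1$ or $s\ge4$.

Over each point of the track, block $i$ has a set of *levels*, which are its intended solutions. Writing $\pi=\pi_{k,a,i}$ in lane $a$, they are as follows.

| Range | Levels | Labels |
|---|---|---|
| $s\le2$ | $u\in A_{k,i}$ | $u$ at time $k$ |
| $2<s<3$ | $(3-s)u+(s-2)\pi(u)$, $u\in\operatorname{dom}\pi$ | $u$ at time $k$, $\pi(u)$ at time $k+1$ |
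| $s\ge3$ | $u'\in A_{k+1,i}$ | $u'$ at time $k+1$ |

Since $\pi$ is increasing, distinct levels are at least 1 apart. Each level has a *weight*. For $1\le s\le2$, a level outside the domain of $\pi$ has weight $2(s-1)$. For $3\le s\le4$, a level outside the range of $\pi$ has weight $2(4-s)$. All other weights are zero.

Lane 0 of step 0, called the *entrance*, is treated differently. There we take every $\pi$ to be empty, and then prolong the level $u_i^*$ backward from $s=3$ to $s=2.2$. We give it the label $u_i^*$ at both times 0 and 1. Its weight is redefined to be 2 on $[2.2,2.4]$, linear on $[2.4,2.6]$, and 0 on $[2.6,4]$. Within the entrance put

$$Q=[2.3,2.7]\times[-\tfrac14,\tfrac14],\qquad Q'=[2.4,2.6]\times[-\tfrac1{16},\tfrac1{16}].$$

Let $W_k$ be the part of the track with $|\tau-5k|\le2.9$, measured around the circle. Every level over $W_k$ has a label at time $k$. Choose continuous piecewise linear functions with the following properties.

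- $f_i(x_i,y)=x_i-\xi$ when $x_i$ is within $1/4$ of a level $\xi$, and $f_i=x_i-u_i^*$ whenever $y\in Q$. Also $f_i(-1,y)\le-1$ and $f_i(3,y)\ge1$.
- $p_i(x_i,y)\ge0$. It equals the weight of a level within distance $1/8$ of that level. It equals 2 when $y$ is on the track and $x_i$ is at least $1/4$ from every level.
- $\chi_{k,i,u}(x_i,y)\in[0,1]$. For $y\in W_k$ and $x_i$ within $1/8$ of a level, it is 1 if that level has label $u$ at time $k$, and 0 otherwise.
- $\theta_k(y)\in[0,1]$. It is 1 for $|\tau-5k|\le2.5$ and 0 for $|\tau-5k|\ge2.9$.

The requirements on $p_i$ are compatible with continuity because a level terminates only where its weight is 2. Within one step, all the requirements come from a finite list that does not depend on the instance. One fixed triangulation, repeated in each step, therefore carries them all. We complete each function by choosing admissible values at the remaining vertices.

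**The border.** Define

$$\bar x_i=\operatorname{med}\big(u_i^*-40\operatorname{dist}(y,Q'),\ x_i,\ u_i^*+40\operatorname{dist}(y,Q')\big).$$

Then $\bar x_i=x_i$ outside $Q$, and $\bar x_i=u_i^*$ on $Q'$. In step $k$ put

$$b=\min(2s,\,2,\,10-2s),\qquad \rho=r-\operatorname{med}(0,\bar x_{c_k},b),\qquad p_0=8\min_{a\in\{0,1,2\}}|r-\min(a,b)|.$$

The two border functions are

$$g^{(1)}=\rho+\sum_{i,k,u}e_{k,i}(u)\,\theta_k(y)\,\chi_{k,i,u}(\bar x_i,y), \tag{4.3}$$

$$g^{(2)}=\max(p_0,8|\rho|)-1+\sum_{i=1}^qp_i(\bar x_i,y). \tag{4.4}$$

This border is additive with continuous summands. Indeed, $\rho-r$ and $\max(p_0,8|\rho|)-p_0$ involve only one block in each step, and they vanish at both ends of the step. Terms that depend on $y$ alone are assigned to block 1.

The second equation steers $y$ into the lane selected by the control. The first then forces the state to be valid, after which the second can hold only where some level is about to terminate.

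Close the cylinder to a sphere by attaching a cone to each boundary circle. On a cone, extend every function above by interpolating radially between its boundary values and, at the apex, its boundary value at $\tau=0$. This preserves the inequalities on $f_i$ and the ranges of $\theta$ and $\chi$. Since $p_0\ge8$ on the boundary circles, extending the summands of (4.4) in this way gives $g^{(2)}\ge7$ on both cones.

Now remove the interior of $Q'$. What remains is a closed disc. Identify it piecewise linearly with the unit square, so that the sides $r=-1/16$ and $r=1/16$ of $Q'$ become $y_1=0$ and $y_1=1$, and the sides $s=2.6$ and $s=2.4$ become $y_2=0$ and $y_2=1$. After rescaling the interval $5\le\tau\le5T$, one fixed identification serves for all instances. Also rescale each $x_i$ to $[0,1]$. The functions $f_i$, $\theta_k$, $\chi_{k,i,u}(\bar x_i,y)$, and the summands of $\rho$ and $g^{(2)}$, now have polynomial Lipschitz constants and can be evaluated in polynomial time.

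**Passing to polynomials.** Put $\delta=1/100$. The tensor Bernstein polynomial of degree $D$ approximates a $\Lambda$-Lipschitz function of three variables within $O(\Lambda/\sqrt D)$. We can therefore approximate each $f_i$ within $\delta$ by a polynomial of polynomial size. Approximating summand by summand, we likewise obtain additive polynomials within $\delta$ of $g^{(2)}$ and within $\delta/2$ of $\rho$.

The factors $\theta$ and $\chi$ multiply large numbers, but they need high accuracy only where they equal 0 or 1. Approximate each within $1/4$ by a Bernstein polynomial, and compose the result with

$$t\mapsto\sum_{j>D/2}\binom Djt^j(1-t)^{D-j}.$$

The composite has values in $[0,1]$. By Hoeffding's inequality, it is within $e^{-D/8}$ of the original function wherever that function is 0 or 1. Choose $D=O(q+\log T)$ so that $15qT3^qe^{-D/8}\le\delta/2$, and substitute in (4.3).

This gives, in polynomial time, a polynomial system $\tilde F$ with scalar blocks and an additive border. If $y$ is on the track and every $\bar x_i$ is within $1/8$ of a level, then

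$$\Big|\tilde g^{(1)}-\rho-\sum_{k:\,y\in W_k}\tilde\theta_k(y)\,E_k(u^{(k)})\Big|\le\delta, \tag{4.5}$$

where $u^{(k)}$ is the vector of labels at time $k$. The coefficients $\tilde\theta_k(y)$ in this sum are nonnegative and add up to at least $1/2$.

**Lemma 4.5** *The system $\tilde F$ satisfies (2.2).*

**Proof.** The block inequalities hold with margin 1 before approximation. On $\partial Q'$ we have $\bar x=u^*$ for every $x$, so $\rho=r$ and the sum in (4.5) vanishes. Thus $\tilde g^{(1)}$ has the sign of $r$ when $r=\pm1/16$. Moreover $g^{(2)}\ge1$ on the side $s=2.4$, and $g^{(2)}\le-1/2$ on the side $s=2.6$. All these margins exceed $\delta$. □

**Lemma 4.6** *A solution of (4.2) can be computed in polynomial time from any $\delta$-root of $\tilde F$.*

**Proof.** At such a point, $|f_i|\le2\delta$ and $|g^{(2)}|\le2\delta$. Hence $y$ is on the cylinder, say in step $k$, and (4.4) gives

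$$p_0<2,\qquad p_i<2\ \ (1\le i\le q),\qquad|\rho|<1/7.$$

The first inequality puts $y$ on the track. Outside $Q$, the second puts $x_i$ within $1/4$ of a level $\xi_i$, and the block equation then puts it within $2\delta$. On $Q$, the block equation gives this directly, with $\xi_i=u_i^*$. In both cases $|\bar x_i-\xi_i|\le2\delta$, and $p_i$ is the weight of $\xi_i$.

The level $\xi_{c_k}$ of the control is an integer. If $y$ is in lane $a$, then $b=2$ and $|r-\xi_{c_k}|<1/7+2\delta<1/4$, so $a=\xi_{c_k}$. When two times occur in (4.5), the two label vectors are therefore a state and its successor, or both equal $u^*$. By Lemma 4.4(a) and (b), all values $E_k(u^{(k)})$ in (4.5) equal a single integer $E$. Thus

$$|\rho+\Theta E|\le2\delta\qquad\text{for some }\Theta\ge1/2.$$

Since $|\rho|<1/7$, this forces $E=0$ and $|\rho|\le2\delta$. Then $p_0\le8(|\rho|+2\delta)\le32\delta$, and (4.4) gives

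$$\sum_{i=1}^qp_i\ge1-34\delta>0.$$

So some level has positive weight, and $y$ lies in a lane.

This lane cannot be the entrance, as the three ranges of $s$ show.

- If $s\le2$, the control has only the level 1, which contradicts $a=0$.
- If $s\ge3$, the levels form a valid state with control value 0. This state is $u^*$, whose weights are zero.
- If $2<s<3$, the levels are $u_i^*$ and their common weight lies strictly between 0 and 2. Then $2.4<s<2.6$ and $|r|\le4\delta<1/16$, so $y$ lies in the removed interior of $Q'$.

In any other lane, a positive weight requires $s\le2$ or $s\ge3$. In the first case the levels form a valid state with no successor. In the second they form a valid state, other than $u^*\in U_1$, with no predecessor. We recover this state by rounding $x$, and apply Lemma 4.4(c). □

We can now state the main result.

**Theorem 4.7** *For every fixed $m\ge2$, finding an $\epsilon$-root in the polynomial model, under the promise (2.2), is PPAD-complete. This remains true for additive borders, and in particular for systems of the form*

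$$f_i(x_i,y_1,y_2)=0,\quad i=1,\dots,q,\qquad\sum_{i=1}^qg_i(x_i,y_1,y_2)=0\in\mathbb R^2.$$

**Proof.** Lemmas 4.4 to 4.6 give hardness for $m=2$. For larger $m$, append the equations $y_j-1/2=0$, $j\ge3$.

Conversely, (2.3) reduces the problem to finding a point moved by at most $\epsilon/\max(1,L)$ under $\Psi$. This map is computable in polynomial time and is $2^{\mathrm{poly}}$-Lipschitz. Finding approximate fixed points of such self-maps of a cube is in PPAD [10, 19]. □

## 5 Summary and discussion

We have shown that, under the sign conditions (2.2), the effect of singular diagonal blocks depends sharply on the border width. For width one and blocks of bounded size, elimination can be restored by a change of parameter. The resulting number of outer iterations is optimal up to a constant factor among deterministic methods when $L/\epsilon\ge(2000q)^2$. For width two, polynomial systems with scalar blocks admit no polynomial-time root finder unless every problem in PPAD has one.

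Feng and Schnabel [11] suggested pivoting singularities of the diagonal blocks into the border in order to improve local convergence. The blocks (4.1) show why such a remedy cannot also give a polynomial bound on the number of outer iterations needed to reach a root. At any of their solutions at most $m$ blocks are at a turning point, so pivoting would at most double the border. The difficulty comes from the number of combinations of branches.

Theorem 4.7 concerns high relative accuracy, since the terms of (4.3) are exponentially large compared with $\delta$. This cannot be avoided for additive borders unless PPAD is tractable. Suppose that $m$ and the block sizes are bounded and that each $f_i$ and $g_i$ is $L$-Lipschitz. Take a grid of mesh at most $\epsilon/(4qL)$, and round the values of $g_i$ to multiples of $\epsilon/(4q)$. For each grid value of $y$, dynamic programming over the partial sums decides whether grid points with $\|f_i\|\le\epsilon$ can give a rounded sum of norm at most $\epsilon/2$. The grid point nearest a root passes this test, and any point that passes is an $\epsilon$-root. The cost is polynomial in $q$ and $L/\epsilon$, in line with general approximation results for sparse problems [4]. Theorem 4.7 shows that polynomial dependence on $\log(L/\epsilon)$ is PPAD-hard to attain, and Theorem 4.3 shows that this scheme does not extend to general borders.

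Finally, the degrees in Theorem 4.7 grow polynomially with the instance, and none of our lower bounds assumes that the full Jacobian matrix is nonsingular throughout the cube. Whether Theorem 4.7 persists for bounded degrees, or under that additional assumption, remains open.
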